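# A short convergence proof for a subgradient method with space dilation

Claude

*Autonomous unpublished manuscript*

Pham Trong Quat proved that his subgradient method with space dilation produces a minimizing sequence for every finite, coercive convex function on $R^n$. We derive this theorem from one scalar inequality, obtained by induction along the inner steps. The proof uses no subsequences, no enlarged subdifferentials and no semicontinuity. It also allows arbitrary positive tolerances tending to zero and a wider range of one dilation coefficient. A short proof that the method is well defined is included.

## 1. Introduction

We consider the problem

$$\min_{x\in R^n} f(x), \tag{1}$$

where $f:R^n\to R$ is convex, possibly nondifferentiable, and coercive:

$$f(x)\to+\infty \quad\text{as } \|x\|\to+\infty. \tag{2}$$

These assumptions hold throughout. We fix a minimizer $x^*$ and put $f^*=f(x^*)$.

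The descent methods of Wolfe [9] and Lemaréchal [5] search along convex combinations of past subgradients. Shor and Zhurbenko [8] instead transform the space along the difference of two subgradients, using the operator

$$R_\beta(\xi)x=x+(\beta-1)\langle x,\xi\rangle\xi,\qquad \|\xi\|=1.$$

Pham Trong Quat [6] joined this operator to a line search of Wolfe's type and proved that the resulting iterates satisfy $f(x^k)\to f^*$.

His proof, the only one known to us for this method, localizes the subgradients. It selects a subsequence of iterations by comparing successive decreases of $f$, and shows that their inner points lie in balls of radii $\eta_k\to0$. It then extracts a convergent subsequence and applies the upper semicontinuity of the map $(x,\eta)\mapsto\operatorname{conv}\bigcup_{\|y-x\|\le\eta}\partial f(y)$. Konnov's analysis of a related method [4] also relies on shrinking balls. It uses both semicontinuity and an estimate whose error is the radius times a bound on the subgradients [4, Lemma 3].

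We show that localization is unnecessary. It suffices to follow the number $\langle s,y-x^*\rangle$, where $y$ is the current point and $-s$ the search direction. A step from $y$ to $y-\tau s$ lowers this number by exactly $\tau\|s\|^2$, and the line search bounds the sum of these losses by a multiple of the decrease of $f$. The idea comes from the updating of linearization errors in bundle methods; see Kiwiel [3] and the transportation formula in [2]. Here it is needed only at the single point $x^*$.

We use only textbook properties of finite convex functions [7, Sections 10, 23, 24]. Such a function is continuous and has monotone difference quotients. Its subdifferentials $\partial f(x)$ are nonempty, compact and uniformly bounded on bounded sets. Its directional derivative is $f'(x;v)=\max\{\langle g,v\rangle:g\in\partial f(x)\}$.

Section 2 states the algorithm and proves that it is well defined. Section 3 contains the convergence proof, and Section 4 applies the resulting estimate to the test problem of [6].

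## 2. Algorithm

The parameters satisfy

$$\delta>0,\qquad 0<m_2<m_1<\tfrac12,\qquad m_1\le\beta_1<1,\qquad 0<\beta_2<1. \tag{3}$$

This includes the range $m_1/(1-m_1)\le\beta_1<1$ required in [6]. We write

$$\kappa=(1-\beta_1^2)(1-2m_1)>0,\qquad \Delta_k=f(x^k)-f(x^{k+1}).$$

Iteration $k$ uses a tolerance $\varepsilon_k>0$. The choice in [6] is

$$\varepsilon_k=\max\{\sqrt{\Delta_{k-1}},\,\delta_k\}\quad(k\ge1),\qquad\text{where } \delta_k>0,\ \delta_k\to0. \tag{4}$$

We take (4) from formula (14) of [6], on which the proof there rests, and regard the reciprocal root in its Step 0 as a misprint. The first tolerance $\varepsilon_0>0$ and the starting point $x^0$ are arbitrary.

Iteration $k$ leads from $x^k$ to $x^{k+1}$ as follows. The vectors $y_i,s_i,g_i$ are called $x_{k,i},s_{k,i},g_{k,i}$ in [6].

STEP 0: Put $y_0=x^k$ and $i=0$, and take $s_0\in\partial f(y_0)$.

STEP 1: If $\|s_i\|\le\varepsilon_k$, end the iteration with $x^{k+1}=y_i$.

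STEP 2: Choose $\tau_i\ge0$, $y_{i+1}=y_i-\tau_is_i$ and $g_{i+1}\in\partial f(y_{i+1})$ so that

$$f(y_{i+1})\le f(y_i)-m_2\tau_i\|s_i\|^2, \tag{5}$$

$$\langle g_{i+1},s_i\rangle\le m_1\|s_i\|^2. \tag{6}$$

STEP 3: If $\|y_{i+1}-x^k\|>\delta$ or $f(x^k)-f(y_{i+1})>\delta$, end the iteration with $x^{k+1}=y_{i+1}$.

STEP 4: Put $d=\|s_i-g_{i+1}\|$ and $\xi=(s_i-g_{i+1})/d$. Continue with Step 5 if $\langle g_{i+1},\xi\rangle\ge0$, and with Step 6 otherwise.

STEP 5: Put $s_{i+1}=R_{\beta_1}(\xi)s_i$. Return to Step 1 with $i+1$ in place of $i$.

STEP 6: Let $s_{i+1}$ be the first of the vectors $q_j=R_{\beta_2}(\xi)^jg_{i+1}$, $j=1,2,\dots$, for which

$$\|q_j\|^2\le\gamma_i:=\|s_i\|^2\left(1-\kappa\varepsilon_k^2/d^2\right). \tag{7}$$

Return to Step 1 with $i+1$ in place of $i$.

By (5), all points $x^k$ and $y_i$ lie in the compact set $S=\{x:f(x)\le f(x^0)\}$. Fix $D,G>0$ such that $\|x-x^*\|\le D$ and $\|g\|\le G$ whenever $x\in S$ and $g\in\partial f(x)$.

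LINE SEARCH: Our results hold for any choice satisfying (5) and (6). For completeness we recall the standard reason why such a choice can be found (cf. [1], [6], [9]). Write $y=y_i$, $s=s_i\ne0$ and

$$r(\tau)=\frac{f(y)-f(y-\tau s)}{\tau\|s\|^2},\qquad\tau>0.$$

This function is continuous, nonincreasing, and negative for large $\tau$. Moreover, $r(0+)=\min_{g\in\partial f(y)}\langle g,s\rangle/\|s\|^2$. If $r(0+)\le m_1$, take $\tau_i=0$ and a subgradient attaining this minimum.

Otherwise $I=\{\tau>0:m_2\le r(\tau)\le m_1\}$ is a bounded interval of positive length. Doubling a trial step either hits $I$ or brackets it, and bisection of a bracket hits $I$ after finitely many trials. Every $\tau\in I$ satisfies (5). Every $g\in\partial f(y-\tau s)$ then satisfies (6), because

$$\tau\langle g,s\rangle\le f(y)-f(y-\tau s)\le m_1\tau\|s\|^2.$$

Steps 5 and 6 change only the coordinate along $\xi$, so they can be treated together.

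**LEMMA 1.** *Steps 4–6 produce, in finitely many operations, a vector $s_{i+1}$ on the segment $[s_i,g_{i+1}]$ with $\|s_{i+1}\|^2\le\gamma_i$.*

*Proof.* Write $s=s_i$ and $g=g_{i+1}$. Since $\|s\|>\varepsilon_k$, (6) shows that $g\ne s$, so $\xi$ is defined. Decompose

$$s=p+a\xi,\qquad g=p+b\xi,\qquad p\perp\xi,\quad a-b=d.$$

By (6),

$$ad=\langle s,s-g\rangle\ge(1-m_1)\|s\|^2. \tag{8}$$

Thus $a>0$. As $\|s\|\ge a$, we get $d\ge(1-m_1)a$, and hence $b\le m_1a\le\beta_1a$. Squaring (8) gives $a^2d^2>(1-2m_1)\varepsilon_k^2\|s\|^2$, so

$$\|p\|^2\le\|p+\beta_1a\xi\|^2=\|s\|^2-(1-\beta_1^2)a^2<\gamma_i. \tag{9}$$

Step 5 returns $p+\beta_1a\xi$. This vector lies on the segment because $b\le\beta_1a\le a$, and (9) bounds its norm.

In Step 6 we have $b<0<a$, so every $q_j=p+\beta_2^{\,j}b\xi$ lies on the segment. Since $q_j\to p$, (9) shows that (7) holds for some $j$. ■

The usual count, as in [6, Lemma 5], now shows that the sequence $\{x^k\}$ is well defined.

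**LEMMA 2.** *Every iteration ends after finitely many steps.*

*Proof.* Lemma 1 gives $\|s_i\|\le\|s_0\|\le G$, so $d\le2G$. Each return to Step 1 therefore lowers $\|s_i\|^2$ by at least $\kappa\varepsilon_k^4/(4G^2)$. For fixed $k$ this can happen only finitely often. ■

## 3. Convergence of the algorithm

**THEOREM.** *Let $f:R^n\to R$ be convex, and let (2) and (3) hold. Suppose that the tolerances are given by (4), or more generally that they are positive and tend to zero. Then*

$$\lim_{k\to\infty}f(x^k)=f^*.$$

*Moreover, with $C=(1+D/\delta)/m_2$,*

$$f(x^{k+1})-f^*\le D\varepsilon_k+C\Delta_k\qquad\text{whenever }\Delta_k\le\delta. \tag{10}$$

*Proof.* Fix $k$ and put $e=f(x^{k+1})-f^*$. Summing (5) over the line searches of iteration $k$ gives

$$\sum_j\tau_j\|s_j\|^2\le\Delta_k/m_2. \tag{11}$$

At each point $y_i$ of this iteration, the subgradient inequality gives

$$\langle g,y_i-x^*\rangle\ge f(y_i)-f^*\ge e\qquad\text{for all } g\in\partial f(y_i). \tag{12}$$

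We claim that each vector $s_i$ of this iteration satisfies

$$\langle s_i,y_i-x^*\rangle\ge e-\sum_{j<i}\tau_j\|s_j\|^2. \tag{13}$$

For $i=0$ this is (12). If (13) holds for $i$ and $s_{i+1}$ is generated, then $y_{i+1}=y_i-\tau_is_i$ and (12) give

$$\langle s_i,y_{i+1}-x^*\rangle\ge e-\sum_{j\le i}\tau_j\|s_j\|^2,\qquad \langle g_{i+1},y_{i+1}-x^*\rangle\ge e.$$

Since $s_{i+1}\in[s_i,g_{i+1}]$, the claim follows for $i+1$.

Let $\mu=\min_i\|s_i\|$. Applying (13) at an index attaining this minimum, and using (11), we obtain

$$e\le D\mu+\Delta_k/m_2. \tag{14}$$

Suppose that $\Delta_k\le\delta$. If the iteration ends in Step 1, then $\mu\le\varepsilon_k$. If it ends in Step 3, then $\|x^{k+1}-x^k\|>\delta$, and therefore

$$\mu\delta\le\mu\sum_j\tau_j\|s_j\|\le\sum_j\tau_j\|s_j\|^2\le\Delta_k/m_2.$$

In both cases (14) yields (10).

Finally, the values $f(x^k)$ are nonincreasing and at least $f^*$, so $\Delta_k\to0$. In particular, rule (4) gives $\varepsilon_k\to0$. Thus (10) applies to all large $k$, and its right-hand side tends to zero. ■

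**COROLLARY.** *Under the assumptions of the theorem, if $x^*$ is the only minimizer of $f$, then $x^k\to x^*$. This holds in particular when $f$ is strongly convex.*

*Proof.* The sequence lies in the compact set $S$. By the theorem and the continuity of $f$, each of its cluster points is a minimizer. ■

## 4. Example

Estimate (10) also gives explicit error bounds. The test problem of [6] is

$$f(u,v)=\max\{4u^2+(v-4)^2,\ (2u-4)^2+v^2\},\qquad x^0=(2,0),$$

with tolerances (4) and $\delta_k=1/\sqrt k$. Averaging the two quadratics gives

$$f(u,v)\ge8+4(u-1)^2+(v-2)^2,$$

with equality at $(1,2)$. Hence $x^*=(1,2)$ and $f^*=8$. Since $f(x^0)=32$, we have $\sum_k\Delta_k\le24$, and we may take $D=\sqrt{24}$.

Let $N\ge48/\delta$ be an integer. One of the indices $k=N,\dots,2N-1$ satisfies $\Delta_{k-1}+\Delta_k\le48/N$. For this index, $\Delta_k\le\delta$ and $\varepsilon_k\le\sqrt{48/N}$. As $f(x^{2N})\le f(x^{k+1})$, estimate (10) gives

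$$f(x^{2N})-8\le\frac{24\sqrt2}{\sqrt N}+\frac{48\,C}{N}.$$

This bound holds for all parameters satisfying (3) and all admissible line searches. It counts outer iterations only, not evaluations of $f$.
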